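# Sparse approximation property for $1<p<2$ with normalized columns and few measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1<p<2$ and $0<\beta<1$. We study matrices $A$ with $n$ columns, each of $\ell^p$-norm at most one, that have the sparse approximation property of order $s$:
$$\|x_{[s]}\|_p\le D\|Ax\|_p+\beta s^{1/p-1}\sigma_s(x)\quad\text{for all }x.$$
Here $x_{[s]}$ is a best $s$-sparse approximation of $x$, and $\sigma_s(x)$ is its error in $\ell^1$. At the endpoints $p=1$ and $p=2$, a bounded constant $D$ is possible with $O(s\log(en/s))$ rows. Between them, restricted isometries need about $s^p$ rows when $n$ is large. We show that the sparse approximation property has no such barrier. It holds with $D=1+\beta$ and $s\exp(O((\log\log n)^2))$ rows, which is $s^{1+o(1)}$ when $n$ is polynomial in $s$. It also holds with $D=O((\log\log\log n)^{1/p})$ and $O(s\log(en/s))$ rows. The construction combines hashing over a finite field with expanders and a stable random projection. Whether $D$ can be bounded with $O(s\log(en/s))$ rows is left open.

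## I. Introduction

Given a measurement matrix $A$ of size $m\times n$, consider the recovery of a compressible signal $x\in\mathbb R^n$ from data $z=Ax+e$, where $\|e\|_p\le\epsilon$, by solving
$$\min\|y\|_1\quad\text{subject to}\quad\|Ay-z\|_p\le\epsilon.\tag{1.1}$$
Let $x_{[s]}$ be obtained from $x$ by keeping $s$ entries of largest magnitude. Put $\sigma_s(x)=\|x-x_{[s]}\|_1$ and $1/p'=1-1/p$.

Sun [1] introduced a family of conditions on $A$ indexed by three exponents $p,q,r$. For $q=1$ and $r=p$, this *sparse approximation property of order $s$* reads
$$\|x_{[s]}\|_p\le D\|Ax\|_p+\beta s^{-1/p'}\sigma_s(x)\quad\text{for all }x\in\mathbb R^n.\tag{1.2}$$
It is also known as a robust null space property [2]. By [1, Theorem 1.1], if $2s\le m\le n$ and (1.2) holds with $\beta<1$, then a solution $x^*$ of (1.1) satisfies
$$\|x^*-x\|_p\le\frac{2(3+\beta)D}{1-\beta}\,\epsilon+\frac{2(1+\beta)^2}{1-\beta}\,s^{-1/p'}\sigma_s(x).\tag{1.3}$$

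The constant $D$ measures the amplification of noise, once the scale of $A$ is fixed. We call a matrix *normalized* if each of its columns has $\ell^p$-norm at most one. Testing (1.2) on a coordinate vector shows that $D\ge1$ for every normalized matrix.

The examples of (1.2) in [1] lie at two endpoints: expanders for $p=1$, following [3], and restricted isometries for $p=2$. Both give normalized matrices with bounded $D$ and $O(s\log(en/s))$ rows. We ask what happens in between.

*For $1<p<2$, can a normalized matrix with nearly linearly many rows in $s$ have the sparse approximation property with bounded $D$?*

The known constructions do not achieve this when $n$ is much larger than $s$.

- Allen-Zhu, Gelashvili and Razenshteyn [4] showed that restricted isometries in $\ell^p$ need $s^p$ rows, up to logarithmic factors. The regime in which $s$ is proportional to $n$ behaves differently [5].
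- Gaussian matrices allow recovery under $\ell^p$ noise with $O(s\log(en/s))$ rows [6]. After normalization, their constant $D$ has order $s^{1/p-1/2}$.
- The matrices of $p$-stable type of Friedland and Guédon [7] satisfy $\|Ax\|_p\ge m^{-1/p'}\|Ax\|_1\ge c\|x\|_p$ for sparse $x$. A typical column has $\ell^p$-norm of order $(\log m)^{1/p}$, and normalization loses this factor.

Our first theorem answers the question affirmatively, with $D$ arbitrarily close to its least possible value. Throughout, $\log t$ means $\max(1,\ln t)$, and $C$ denotes a constant whose value may change between occurrences.

**Theorem 1.1.** *Let $1<p<2$ and $0<\beta<1$. There is a constant $C=C(p,\beta)$ such that, for all integers $1\le s\le n$, some normalized $m\times n$ matrix with*
$$m\le s\exp\big(C(\log\log n)^2\big)\tag{1.4}$$
*has the sparse approximation property (1.2) with $D=1+\beta$.*

For $2\le s\le n/2$, exact recovery of all $s$-sparse vectors by $\ell^1$-minimization already requires $cs\log(en/s)$ rows [2, Chapter 10]. With this order of rows, we reduce the logarithmic loss to a triple logarithm.

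**Theorem 1.2.** *Let $1<p<2$ and $0<\beta<1$. There is a constant $C=C(p,\beta)$ such that, for all integers $1\le s\le n$, some normalized $m\times n$ matrix has the sparse approximation property (1.2) with*
$$m\le Cs\log(en/s)\qquad\text{and}\qquad D\le C(\log\log\log n)^{1/p}.$$

When $2s\le n$, we may assume $2s\le m\le n$ by adding zero rows or by using the identity matrix. Theorem 1.1 with $\beta=1/20$ and (1.3) then give the following.

**Corollary 1.3.** *Let $1<p<2$ and $2\le2s\le n$. There is a normalized matrix satisfying (1.4), with $C=C(p)$, such that for every $x\in\mathbb R^n$ and every noise vector with $\|e\|_p\le\epsilon$, each solution of (1.1) satisfies*
$$\|x^*-x\|_p\le7\epsilon+3s^{-1/p'}\sigma_s(x).$$

**Remark 1.4.** The lower bound in [4] assumes $\|Ax\|_p\le C\|x\|_p$ for *every* sparse $x$. Column normalization gives this upper estimate only on average. Indeed, for independent uniform signs $\xi_l$ and vectors $y_l$,
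$$\mathbb E\Big\|\sum_l\xi_ly_l\Big\|_p^p\le\sum_l\|y_l\|_p^p,\tag{1.5}$$
because $\mathbb E|\sum_l\xi_lb_l|^p\le(\sum_lb_l^2)^{p/2}\le\sum_l|b_l|^p$ for scalars $b_l$.

Take $A$ from Theorem 1.1, and give random signs to any $s$-sparse $x$ with $\|x\|_p=1$. Then $\|Ax\|_p^p$ is always at least $1-2\beta$, and its mean is at most one. By Markov's inequality, it exceeds $1+\sqrt\beta$ with probability at most $2\sqrt\beta$. Thus, for small $\beta$, the matrix is almost isometric on most sign patterns of every sparse vector.

The remaining sections contain the ingredients of the two theorems. Section II presents the main construction. Section III gives the estimates for expanders and explains why independent random signs do not suffice. Section IV states what remains open. All proofs are in the appendix.

## II. Hashing and sparse approximation property

Our matrices have two parts. The first has few rows and carries almost all of the norm of each column. The second corrects the errors of the first. Its columns are so small that it can be compressed with a logarithmic loss at almost no cost.

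The next theorem gives such a splitting for the largest coordinate of a vector.

**Theorem 2.1.** *Let $1<p<2$, $0<\eta<1$ and $n\ge1$. There are normalized matrices $B$ and $G$ with $n$ columns such that*
$$\|x\|_\infty\le\|Bx\|_p+\eta\|Gx\|_p\quad\text{for all }x\in\mathbb R^n,\tag{2.1}$$
*and $B$ has at most*
$$\exp\Big(C\log\log n\cdot\log\frac{\log\log n}{\eta}\Big)$$
*rows, where $C=C(p)$. No bound is imposed on the number of rows of $G$.*

**Remark 2.2.** This statement fails for $p=2$. Suppose that $B$ has $N$ rows, and let $\Pi$ be the orthogonal projection onto its null space. Summing (2.1) over the columns of $\Pi$ gives
$$n-N\le\operatorname{tr}\Pi\le\eta\sum_j\|G\Pi e_j\|_2\le\eta\sqrt n\,\|G\|_F\le\eta n,$$
so that $N\ge(1-\eta)n$.

The matrix $B$ comes from iterated hashing in the manner of Wegman and Carter [8]. Here a small collision probability is not enough. The whole matrix of collision probabilities must differ from the identity by a matrix that factors through $\ell^p$ with small norm. Low-rank approximation that is possible only for $p<2$ also occurs for the Walsh and trigonometric systems [9], [10], although we do not use those results.

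The next theorem compresses $G$. Its proof combines two classical tools: $p$-stable embeddings [11], [7] and Maurey's empirical method [12].

**Theorem 2.3.** *Let $1<p<2$, let $1\le r\le n$ be integers, and let $G$ be a normalized matrix with $n$ columns. There is a matrix $\widetilde G$ with at most $C_1r\log n$ rows, whose columns have $\ell^p$-norm at most $C_1\log n$, such that*
$$\|Gx\|_p\le\|\widetilde Gx\|_p+C_1(\log n)\,r^{-1/p'}\|x\|_1\quad\text{for all }x\in\mathbb R^n.$$
*Here $C_1\ge1$ depends only on $p$.*

Placing a copy of (2.1) at each right vertex of an expander, and then applying Theorem 2.3, gives the result behind both main theorems.

**Theorem 2.4.** *Let $1<p<2$ and $0<\rho<1$. There is a constant $C=C(p,\rho)\ge1$ with the following property. For integers $1\le t\le s\le n$, put $N=\exp(C(\log\log n)^2)$. Then some normalized matrix $A$ with at most $tN+C(s+\log n)$ rows satisfies*
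$$\|x_{[t]}\|_p\le(1+\rho)\|Ax\|_p+\rho s^{-1/p'}\|x\|_1\quad\text{for all }x\in\mathbb R^n.\tag{2.2}$$

The factor $N$ multiplies $t$ rather than $s$. So the largest $s/N$ entries can be controlled with $O(s+\log n)$ rows. In Theorem 1.2, the remaining entries of $x_{[s]}$ are handled by $O(\log\log N)$ expanders.

## III. Expanders, random signs and sparse approximation property

A bipartite graph with left vertices $1,\dots,n$ and left degree $d$ is a *$(2t,\alpha)$-expander* if every set $S$ of at most $2t$ left vertices has at least $(1-\alpha)d\,\#S$ neighbors. We write $j\sim i$ when the left vertex $j$ is adjacent to the right vertex $i$.

Part (i) below is standard. Part (ii) adapts the ordering argument of [3].

**Theorem 3.1.** *Let $1<p<2$, $0<\alpha<1$ and $1\le t\le n$.*

*(i) There is a $(2t,\alpha)$-expander with at most $C\alpha^{-2}t\log(en/t)$ right vertices, where $C$ is absolute.*

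*(ii) Let $\Phi$ be the adjacency matrix of a $(2t,\alpha)$-expander with left degree $d$. Let $x\in\mathbb R^n$, and let $S$ index $t$ entries of $x$ of largest magnitude. Then*
$$(1-\alpha)\|x_{[t]}\|_p^p\le\frac1d\sum_i\max_{j\sim i}|x_j|^p,\tag{3.1}$$
*where an empty maximum is zero. Moreover, for every $\lambda>0$,*
$$\sum_{j\in S,\ |x_j|\le\lambda}|x_j|^p\le\frac1d\|\Phi x\|_p^p+8\alpha\lambda^{p-1}\|x\|_1.\tag{3.2}$$

The following supporting estimate is not used in the proofs of the main theorems. It shows why the construction needs dependence between the entries. Its test vector is a one-level variant of the tree vectors in [5].

**Proposition 3.2.** *Let $1<p<2$, $2\le s\le m$ and $n\ge(m+1)s$. Let $A=(\xi_{ij}a_{ij})$, where $(a_{ij})$ is a fixed normalized $m\times n$ matrix and the $\xi_{ij}$ are independent uniform signs. Put $R=4+\frac2{p-1}+\frac2{2-p}$. If an integer $J\ge1$ satisfies $(2m/s)^{R^{2J}}\le s$, then*
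$$\mathbb E\min\big\{\|Ax\|_p^p:\ x\text{ is }s\text{-sparse},\ \|x\|_p=1\big\}\le 9/J.$$
*Consequently, for any given $D$ and $\beta$, (1.2) holds with probability at most $9D^p/J$.*

**Remark 3.3.** Let $n=s^3$ and $s\to\infty$. Under (1.4) one can take $J\to\infty$, and for $m=O(s\log(en/s))$ one can take $J$ of order $\log\log s$. Hence a matrix with independent random signs attains the bounds of Theorem 1.1 or Theorem 1.2 with probability tending to zero, however the magnitudes of its entries are chosen.

## IV. Conclusions and final remarks

For $1<p<2$, the sparse approximation property with normalized columns can be achieved with far fewer measurements than the restricted isometry property. For example, when $n=s^3$, it holds with almost no noise amplification for $s^{1+o(1)}$ rows, whereas a restricted isometry needs $s^{p-o(1)}$ rows.

Sun [1] asked for matrices with this property beyond random matrices and adjacency matrices of graphs. The matrix $B$ of Theorem 2.1 is explicit, but our expanders and the compression in Theorem 2.3 are random. We therefore do not claim an explicit construction.

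We also have not determined the least $D$ for $m=O(s\log(en/s))$. It lies between $1$ and $C(\log\log\log n)^{1/p}$, and we do not know whether it is bounded.

## Appendix

Theorems 2.1, 2.3 and 3.1 are proved independently of one another. They imply Theorem 2.4, which is used in the first two proofs. Those proofs also use Hölder's inequality in the form
$$s^{-1/p'}\|x\|_1\le\|x_{[s]}\|_p+s^{-1/p'}\sigma_s(x).\tag{A.1}$$

### A. Proof of Theorem 1.1

Apply Theorem 2.4 with $t=s$ and $\rho=\beta/(2+\beta)$. By (2.2) and (A.1),
$$\|x_{[s]}\|_p\le\frac{1+\rho}{1-\rho}\|Ax\|_p+\frac{\rho}{1-\rho}s^{-1/p'}\sigma_s(x).$$
The two coefficients are $1+\beta$ and $\beta/2$. The number of rows is at most $sN+C(s+\log n)$, which gives (1.4) after enlarging the constant. ∎

### B. Proof of Theorem 1.2

Put $\rho=\beta/36$, and let $N$ be given by Theorem 2.4. Since $p'>2$, we can fix $b\in(1,p'/2)$. For $l\ge0$ set
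$$u_l=2^{b^l-1},\qquad t_l=\lfloor s/u_l\rfloor,\qquad\alpha_l=\rho\,2^{-l}u_{l+1}^{-1/p'}.$$
Thus $t_0=s$. Let $J$ be the least integer with $u_J\ge N$. Then $J\le C\log\log\log n$.

For $0\le l<J$, let $A_l=d^{-1/p}\Phi$, where $\Phi$ and $d$ belong to a $(2t_l,\alpha_l)$-expander from Theorem 3.1(i). Let $A_J$ be the matrix of Theorem 2.4 with $t=t_J$. If $t_l=0$, we let $A_l$ have no rows. Stack $A_0,\dots,A_J$ and multiply by $(J+1)^{-1/p}$. The resulting matrix $A$ is normalized.

*Number of rows.* Since $t_JN\le s$ and $\log n\le s\log(en/s)$, the block $A_J$ has at most $Cs\log(en/s)$ rows. If $l<J$ and $t_l\ge1$, then $s/(2u_l)\le t_l\le s/u_l$. So $A_l$ has at most
$$C\,4^l\,u_{l+1}^{2/p'}u_l^{-1}\,s\big(\log(en/s)+b^l\big)$$
rows. As $u_{l+1}^{2/p'}u_l^{-1}\le2\cdot2^{-(1-2b/p')b^l}$ and $2b<p'$, these bounds sum to at most $Cs\log(en/s)$.

*The inequality.* Let $x\ne0$, and relabel the coordinates so that $|x_1|\ge\dots\ge|x_n|$. Put $X=\|x_{[s]}\|_p$ and $Y=s^{-1/p'}\|x\|_1$.

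If $t_{l+1}<j\le t_l$, then $j>s/u_{l+1}$ and $j|x_j|^p\le X^p$. Hence (3.2) applies with $\lambda=X(u_{l+1}/s)^{1/p}$ and gives
$$\sum_{t_{l+1}<j\le t_l}|x_j|^p\le\|A_lx\|_p^p+8\rho\,2^{-l}X^{p-1}Y,\qquad 0\le l<J.$$
By (2.2), the quantity $Z=\|x_{[t_J]}\|_p$ satisfies $Z\le2\|A_Jx\|_p+\rho Y$. Multiplying by $Z^{p-1}$, and using Young's inequality and $Z\le X$, we obtain
$$Z^p\le4\|A_Jx\|_p^p+2\rho X^{p-1}Y.$$
Adding these estimates yields
$$X^p\le a^p+18\rho X^{p-1}Y,\qquad a=(4(J+1))^{1/p}\|Ax\|_p.$$
Either $X\le a$ or $a^p\le aX^{p-1}$. In both cases $X\le a+\beta Y/2$. Now (A.1) gives (1.2) with $D=2(4(J+1))^{1/p}$. ∎

### C. Proof of Theorem 2.1

Let $V$ be a finite vector space. Say that $f:V\to\mathbb R$ has *cost at most $\tau$* if there are real vectors $a_g,w_g$ $(g\in V)$, of a common finite length, such that
$$f(g-h)=\langle a_g,w_h\rangle,\qquad\|a_g\|_p\le\tau^{1/p},\qquad\|w_h\|_{p'}\le\tau^{1/p'}$$
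for all $g,h\in V$. We use three rules.

1. If each $f_i$ has cost at most $\tau_i$, then $\sum_ic_if_i$ has cost at most $\sum_i|c_i|\tau_i$. To see this, multiply the two families for $f_i$ by $|c_i|^{1/p}$ and $\operatorname{sgn}(c_i)|c_i|^{1/p'}$ respectively, and concatenate.
2. Composition with a linear map $H$ does not increase the cost. Use the vectors $a_{Hg}$ and $w_{Hh}$.
3. A nonzero $f$ has cost at most $\tau=(\sum_v|f(v)|^{p'})^{1/p'}$. Use $a_g=\tau^{1/p}e_g$ and $w_h=\tau^{-1/p}f(\cdot-h)$.

On any vector space, let $\delta$ denote the indicator of the origin. By rule 3, it has cost at most one.

Since $p'>2$, we can fix an integer $k=k(p)\ge2$ such that
$$\frac{2k-1}{p'}-(k-1)\le-1.\tag{A.2}$$
Let $\mathbb F$ be the field with $Q$ elements, where the prime $Q$ is chosen in Step 3. All random matrices below are independent.

*Step 1: testing whether a matrix vanishes.* Let $1\le j\le k$ and $W\ge1$. For $v\in\mathbb F^{j\times W}$ put $\pi(v)=\mathbb E\,\delta(vS)$, where $S$ is uniform in $\mathbb F^{W\times k}$. We claim that
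$$\pi-\delta\ \text{ has cost at most }4/Q.\tag{A.3}$$
Let $U$ be uniform in $\mathbb F^{k\times j}$. Since row rank equals column rank,
$$\pi(v)=Q^{-k\operatorname{rank}v}=\mathbb E\,\delta(Uv).$$
If $U$ is injective, the function $v\mapsto\delta(Uv)-\delta(v)$ vanishes identically. Otherwise it has cost at most two. A union bound over the lines of $\mathbb F^j$ shows that $U$ fails to be injective with probability at most
$$\frac{Q^j-1}{Q-1}\,Q^{-k}\le\frac2Q.$$
Rule 1 now gives (A.3).

*Step 2: removing one row.* Let $X=(I_{k-1}\ \ y)\in\mathbb F^{(k-1)\times k}$, where the last column $y$ is uniform in $\mathbb F^{k-1}$. Define
$$f_W(v)=\mathbb E\,\delta(Xv)-\delta(v),\qquad v\in\mathbb F^{k\times W}.$$
We claim that, for every $W$,
$$f_W\ \text{ has cost at most }9/Q.\tag{A.4}$$

First let $W=k$. If the last row of $v$ is zero, then $Xv=0$ exactly when $v=0$, so $f_k(v)=0$. If the last row is nonzero, at most one $y$ gives $Xv=0$, and that $y$ together with the last row determines $v$. Therefore $f_k$ equals $Q^{-(k-1)}$ on at most $Q^{2k-1}$ matrices and vanishes elsewhere. By rule 3 and (A.2), its cost is at most $1/Q$.

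For general $W$ we have $\mathbb E_Sf_k(vS)=\mathbb E_X\pi(Xv)-\pi(v)$. Hence
$$f_W(v)=\mathbb E_Sf_k(vS)-\mathbb E_X(\pi-\delta)(Xv)+(\pi-\delta)(v).$$
By rules 1 and 2 and by (A.3), the three terms have costs at most $1/Q$, $4/Q$ and $4/Q$. This proves (A.4).

*Step 3: iteration.* Set
$$W_0=\lceil2\log n\rceil,\qquad W_l=(k-1)\lceil W_{l-1}/k\rceil,\qquad L=\lceil k\ln W_0\rceil.$$
Then $W_l-k^2\le(1-1/k)(W_{l-1}-k^2)$, and so $W_L\le k^2+1$. Choose a prime $Q$ with $9L/\eta\le Q\le36L/\eta$.

Define random linear maps $H_l:\mathbb F^{W_0}\to\mathbb F^{W_l}$, starting with the identity $H_0$. To obtain $H_lv$, pad $H_{l-1}v$ with zeros, arrange it as a $k\times\lceil W_{l-1}/k\rceil$ matrix, and multiply on the left by a fresh copy of $X$.

Conditioning on $H_{l-1}$ and using (A.4), we see that the function $\mathbb E\,\delta(H_lv)-\mathbb E\,\delta(H_{l-1}v)$ has cost at most $9/Q$. Summing over $l$ shows that
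$$F(v)=\mathbb E\,\delta(H_Lv)-\delta(v)$$
has cost at most $\eta$. Let $a_g,w_g$ be corresponding vectors.

*Step 4: the matrices.* Since $Q^{W_0}\ge n$, we can choose distinct $g_1,\dots,g_n\in\mathbb F^{W_0}$. The map $H_L=H^\omega$ is determined by one of $M=Q^{(k-1)L}$ equally likely choices $\omega$. Define
$$B_{(\omega,z),j}=M^{-1/p}\,\delta(H^\omega g_j-z),\qquad z\in\mathbb F^{W_L},$$
and let $G$ have columns $\eta^{-1/p}a_{g_j}$. Both matrices are normalized. For each $i$,
$$x_i=\sum_j\delta(g_j-g_i)x_j=M^{-1/p'}\sum_\omega(Bx)_{(\omega,H^\omega g_i)}-\eta^{1/p}\langle Gx,w_{g_i}\rangle.$$
Hölder's inequality gives $|x_i|\le\|Bx\|_p+\eta\|Gx\|_p$.

Finally, $B$ has at most $Q^{(k-1)L+k^2+1}$ rows. Since $L\le C\log\log n$ and $Q\le36L/\eta$, this is the stated bound. ∎

### D. Proof of Theorem 2.3

Let $\zeta$ be a standard symmetric $p$-stable variable. There are constants $c_1,\mu>0$, depending only on $p$, such that
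$$\mathbb P(|\zeta|^p>u)\le c_1/u\quad(u>0),\qquad\mathbb P(|\zeta|\ge\mu)=1/2.$$
Let $Z$ have $m=\lceil C_0r\log n\rceil$ rows of independent copies of $\zeta$, where $C_0$ is chosen below, and put $Y=ZG$. For each fixed $y$, the coordinates of $Yy$ are independent and distributed as $\|Gy\|_p\,\zeta$. Obtain $Y'$ from $Y$ by replacing every entry with $|Y_{ij}|^p>m$ by zero.

*The columns.* A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^\Sigma\le e^{2\mathbb E\Sigma}$. Hence
$$\mathbb P\big(\Sigma>2\mathbb E\Sigma+\ln(8n)\big)\le1/(8n).$$
In each column, apply this to two sums. The first is the number of replaced entries, whose mean is at most $c_1$. The second is $\sum_i|Y'_{ij}|^p/m$, whose mean is at most $\mathbb E\min(|\zeta|^p,m)\le1+c_1\ln m$.

Thus, with probability at least $3/4$, every column has at most $c_2\log n$ replaced entries, where $c_2=c_2(p)$, and satisfies
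$$\|Y'e_j\|_p^p\le m\big(2+2c_1\ln m+\ln(8n)\big).\tag{A.5}$$

*A finite set of vectors.* Let $\mathcal N$ consist of all averages of $r$ signed coordinate vectors, with repetitions allowed. Then $\#\mathcal N\le(2n)^r$. For a fixed $y\in\mathcal N$, Hoeffding's inequality shows that at least $m/4$ coordinates of $Yy$ have magnitude at least $\mu\|Gy\|_p$, except with probability $e^{-m/8}$.

Choose $C_0=C_0(p)\ge8c_2$ so large that $(2n)^re^{-m/8}\le1/4$. Fix an outcome for which all of the preceding events hold. For $y\in\mathcal N$, the vectors $Yy$ and $Y'y$ differ in at most $c_2r\log n\le m/8$ coordinates. Therefore the matrix $\widetilde G=\mu^{-1}(8/m)^{1/p}Y'$ satisfies
$$\|Gy\|_p\le\|\widetilde Gy\|_p\quad\text{for all }y\in\mathcal N.\tag{A.6}$$
By (A.5) and $r\le n$, its columns have norm at most $C(\log n)^{1/p}\le C\log n$.

*Arbitrary vectors.* Let $\|x\|_1=1$. Let $y$ be the average of $r$ independent vectors, each equal to $\operatorname{sgn}(x_j)e_j$ with probability $|x_j|$. Then $y\in\mathcal N$ and $\mathbb Ey=x$. Jensen's inequality and (A.6) give
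$$\|Gx\|_p\le\mathbb E\|Gy\|_p\le\|\widetilde Gx\|_p+\mathbb E\|\widetilde G(y-x)\|_p.$$
By symmetrization and (1.5), the last term is at most $2r^{-1/p'}\max_j\|\widetilde Ge_j\|_p$. The theorem follows by homogeneity. ∎

### E. Proof of Theorem 2.4

Put $\alpha=\rho/10$, $\Lambda=C_1\log n$ and $\eta=(\alpha/\Lambda)^2$. Take $B$ and $G$ from Theorem 2.1, and take a $(2t,\alpha)$-expander of left degree $d$ from Theorem 3.1(i).

For a right vertex $i$, let $x^{(i)}$ agree with $x$ on the neighbors of $i$ and vanish elsewhere. Define
$$B'x=d^{-1/p}\big(Bx^{(i)}\big)_i,\qquad G'x=d^{-1/p}\big(Gx^{(i)}\big)_i.$$
Each left vertex has $d$ neighbors, so $B'$ and $G'$ are normalized. By (3.1), (2.1) and Minkowski's inequality,
$$(1-\alpha)\|x_{[t]}\|_p\le\Big(\frac1d\sum_i\|x^{(i)}\|_\infty^p\Big)^{1/p}\le\|B'x\|_p+\eta\|G'x\|_p.$$

Apply Theorem 2.3 to $G'$ with $r=\lceil s/\log n\rceil$, and call the result $\widetilde G$. Since $r^{-1/p'}\le\Lambda s^{-1/p'}$,
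$$(1-\alpha)\|x_{[t]}\|_p\le\|B'x\|_p+\eta\|\widetilde Gx\|_p+\alpha^2s^{-1/p'}\|x\|_1.$$
The columns of $\sqrt\eta\,\widetilde G$ have norm at most $\alpha$. Hence
$$A=\frac1{1+\alpha}\begin{pmatrix}B'\\ \sqrt\eta\,\widetilde G\end{pmatrix}$$
is normalized. As $\sqrt\eta\le\alpha$, we also have
$$\|B'x\|_p+\eta\|\widetilde Gx\|_p\le(1+\alpha)^2\|Ax\|_p.$$
This proves (2.2), because $(1+\alpha)^2/(1-\alpha)\le1+\rho$ and $\alpha^2/(1-\alpha)\le\rho$.

For our choice of $\eta$, the matrix $B$ has at most $\exp(C(\log\log n)^2)$ rows. The expander has at most $Ct\log(en)$ right vertices. So $B'$ has at most $tN$ rows when the constant in $N$ is large enough. The matrix $\widetilde G$ has at most $C_1(s+\log n)$ rows. ∎

### F. Proof of Theorem 3.1

(i) Put $d=\lceil2\alpha^{-1}\ln(en/t)\rceil$ and $w=\lceil2e^2t/\alpha\rceil$. Take $d$ disjoint groups of $w$ right vertices. Join each left vertex to one uniformly chosen vertex in each group, independently.

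Fix a set of $j\le2t$ left vertices and expose its $dj$ edges in turn. Each edge meets a previously reached right vertex with conditional probability at most $j/w$. The probability of at least $\nu=\lceil\alpha dj\rceil$ such repetitions is at most
$$\binom{dj}{\nu}\Big(\frac jw\Big)^\nu\le\Big(\frac{ej}{\alpha w}\Big)^\nu\le\Big(\frac j{2et}\Big)^{\alpha dj}.$$
There are at most $(en/j)^j$ sets of size $j$, and
$$\Big(\frac{en}j\Big)^j\Big(\frac j{2et}\Big)^{\alpha dj}=\Big(\frac j{2t}\Big)^{(\alpha d-1)j}\Big(\frac{en}{2t}e^{-\alpha d}\Big)^j\le(2e)^{-j}.$$
The sum over $j\ge1$ is less than one. So a suitable graph with $dw$ right vertices exists.

(ii) Relabel so that $|x_1|\ge\dots\ge|x_n|$ and $S=\{1,\dots,t\}$. Let $U$ be the set of neighbors of $S$. For $i\in U$, let $j(i)\in S$ be the smallest neighbor of $i$. Let $c_j$ count the vertices $i\in U$ with $j\sim i$ and $j\ne j(i)$.

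For $l\le t$, expansion of $\{1,\dots,l\}$ gives $\sum_{j\le l}c_j\le\alpha dl$. If $S'$ is disjoint from $S$ and $\#S'\le t$, expansion of $S\cup S'$ gives $\sum_{j\in S'}c_j\le2\alpha dt$. Splitting into blocks of size at most $t$, we get $\sum_{j\le l}c_j\le3\alpha dl$ for all $l$. Summation by parts then shows that every nonnegative nonincreasing sequence $(z_j)$ satisfies
$$\sum_{j\le t}c_jz_j\le\alpha d\sum_{j\le t}z_j,\qquad\sum_{j\le n}c_jz_j\le3\alpha d\sum_{j\le n}z_j.\tag{A.7}$$
For $j\le t$, exactly $d-c_j$ vertices $i$ have $j(i)=j$. So (A.7) with $z_j=|x_j|^p$ proves (3.1).

For (3.2), put $v_j=\min(|x_j|,\lambda)^{p-1}$ and $E=\sum_{j\le t}v_j|x_j|$. For $i\in U$,
$$|(\Phi x)_i|\ge|x_{j(i)}|-\sum_{j\sim i,\ j\ne j(i)}|x_j|.$$
Multiply by $v_{j(i)}/d$ and sum over $i\in U$. Using $v_j\le\lambda^{p-1}$ and (A.7), we obtain
$$\frac1d\sum_{i\in U}v_{j(i)}|(\Phi x)_i|\ge E-4\alpha\lambda^{p-1}\|x\|_1.$$
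Since $v_j^{p'}\le v_j|x_j|$, Young's inequality bounds the left side by $E/p'+\|\Phi x\|_p^p/(pd)$. Therefore
$$E\le d^{-1}\|\Phi x\|_p^p+4p\alpha\lambda^{p-1}\|x\|_1.$$
The left side of (3.2) is at most $E$, and $4p\le8$. ∎

### G. Proof of Proposition 3.2

We may assume $a_{ij}\ge0$. For each row $i$, let $I_i$ index $s$ of its largest entries. The set $T_0$ of columns outside $\bigcup_iI_i$ has at least $s$ elements.

Put $d_l=(2m/s)^{R^l}$. The intervals $(1/d_{l+1},1/d_l]$ with $J\le l<2J$ are disjoint. Hence, for one such $d=d_l$, the quantity
$$\sum_{i:\ d^{-R}<a_{ij}^p\le d^{-1}}a_{ij}^p$$
has average at most $1/J$ over $j\in T_0$. Call an entry *large* if $a_{ij}^p>d^{-1}$, *small* if $a_{ij}^p\le d^{-R}$, and *medium* otherwise. Note that $d\ge\max(2,J,2m/s)$ and $d^R\le s$.

Set $K=\lceil d^{2/(p-1)}\rceil$ and $t=\lfloor s/(2dK)\rfloor$. Since $2dK\le d^{3+2/(p-1)}\le s$, we have $t\ge1$ and
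$$m/t\le4dKm/s\le d^{4+2/(p-1)}.\tag{A.8}$$
Choose $T\subset T_0$ of size $t$ such that the $p$-th powers of the medium entries in these columns sum to at most $t/J$.

There are at most $td$ large positions $(i,j)$ with $j\in T$. Since $tdK\le s$, we can greedily assign to them pairwise disjoint sets $I_{ij}\subset I_i$ of size $K$. Define
$$x_j=1\quad(j\in T),\qquad x_h=-\frac{\xi_{ij}\xi_{ih}a_{ij}}{Ka_{ih}}\quad(h\in I_{ij}),$$
and let the other coordinates vanish. Then $x$ is $s$-sparse and $\|x\|_p^p\ge t$. Also $|x_h|\le1/K$ for $h\notin T$, because $a_{ih}\ge a_{ij}$ when $h\in I_{ij}$.

In row $i$, the columns in $I_{ij}$ exactly cancel the large entry at $(i,j)$. Thus $Ax=y_1+y_2+y_3$. Here $y_1$ and $y_2$ come from the medium and the small entries of the columns in $T$. The vector $y_3$ comes from the entries outside row $i$ of the columns in each $I_{ij}$, and the signs of those entries are independent of $x$. By (1.5), applied conditionally on $x$ for $y_3$,
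$$\mathbb E\|y_1\|_p^p\le t/J,\qquad\mathbb E\|y_3\|_p^p\le tdK^{1-p}\le t/d.$$
Moreover, $\mathbb E\|y_2\|_2^2\le t\,d^{-R(2-p)/p}$. By Hölder's inequality, (A.8) and the choice of $R$,
$$\mathbb E\|y_2\|_p^p\le m^{1-p/2}\big(\mathbb E\|y_2\|_2^2\big)^{p/2}\le t\Big(\frac m{td^R}\Big)^{1-p/2}\le\frac td.$$
Since $d\ge J$, it follows that $\mathbb E\|Ax\|_p^p\le3^pt/J\le9t/J$. This proves the first assertion.

If (1.2) holds, the minimum in the statement is at least $D^{-p}$. Markov's inequality gives the second assertion. ∎

## References

[1] Q. Sun, Sparse approximation property and stable recovery of sparse signals from noisy measurements, *IEEE Trans. Signal Process.* **59** (2011). arXiv:1107.5203.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[3] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.

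[4] Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn, Restricted isometry property for general $p$-norms. arXiv:1407.2178.

[5] V. Guruswami, P. Manohar and J. Mosheiff, $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

[6] S. Dirksen, G. Lecué and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions. arXiv:1504.05073.

[7] O. Friedland and O. Guédon, Sparsity and non-Euclidean embeddings. arXiv:1107.0992.

[8] M. N. Wegman and J. L. Carter, New hash functions and their use in authentication and set equality, *J. Comput. System Sci.* **22** (1981), 265–279.

[9] Yu. Malykhin, Matrix and tensor rigidity and $L_p$-approximation, *J. Complexity* **72** (2022).

[10] A. Sinai, Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170.

[11] W. B. Johnson and G. Schechtman, Embedding $\ell_p^m$ into $\ell_1^n$, *Acta Math.* **149** (1982), 71–85.

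[12] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé 5.
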